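# Iterations versus metric variation for the inexact parallel splitting augmented Lagrangian method with short steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of Peng and Wu solves a linear system by splitting its rows into two blocks. Its proximal parameters may change at every iteration, and the metric in which it contracts changes with them. We determine what this freedom can achieve when the steps are short, that is, below an explicit constant multiple of the usual safe step. Let $\kappa$ be the condition number, $\varepsilon$ the relative error, and $V$ the total logarithmic variation of the metric. For $0\le\vartheta\le1$, a short-step run with $V\le\kappa^{\vartheta}\log(1/\varepsilon)$ needs $\Omega(\kappa^{2-\vartheta}\log(1/\varepsilon))$ iterations on a positive definite system of large enough dimension. For large $\kappa$ and in exact arithmetic, we construct periodic schedules that attain this bound up to a factor $\kappa^{o(1)}$ on all systems of condition number at most $\kappa$. They use a fixed penalty and two values of the proximal parameters, with any prescribed ratio greater than one. Thus a one percent modulation of short steps lowers the exponent of $\kappa$ from $2$ to $1+o(1)$.

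**Keywords:** System of linear equations; parallel splitting; variable metric; lower bound; parametric resonance.

**Mathematics subject classification:** 65F10, 90C25, 90C60

## 1 Introduction

The cost of an iterative solver depends on the number of iterations as much as on the work in each of them. We consider

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad \|A\|\le1,\quad\|A^{-1}\|\le\kappa. \tag{1.1}$$

Starting from the parallel splitting method of He [8], Peng and Wu [11] proposed a method for (1.1), called in-PSALM-II, whose iterations cost $O(n^2)$. Their experiments suggest that the time needed to pass their stopping test is insensitive to $\kappa$, but they give no iteration bound. We ask how fast the method can approach the solution under the best choice of its parameters.

The proximal parameters $r_k,s_k$ of the method need only pass a local test. They also enter the matrix $G_k$ that defines the norm in its contraction inequality. The standard theory of changing metrics assumes summable changes; see He, Yang and Wang [9] and Combettes and Vũ [4]. That theory gives convergence, but it does not say what the assumption costs in speed.

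Time-varying steps are known to accelerate other methods. Young [15] used Chebyshev steps in gradient descent. Lebedev and Finogenov [10] and Agarwal, Goel and Zhang [1] studied stable orderings of these steps. Altschuler and Parrilo [2] obtained acceleration beyond quadratics. Wu, Zheng, Cai and Luo [14] accelerated the extragradient method on biaffine problems. All these schedules take long steps, while those of Shugart and Altschuler [13] for gradient descent-ascent take negative ones. Short positive steps cannot accelerate gradient descent on the normal equations, since each reduces the slowest component by a fraction $O(\kappa^{-2})$.

On the side of lower bounds, Dereziński, Epperly and Meyer [5] showed that general systems of high dimension require $\Omega(\kappa\log(1/\varepsilon))$ matrix-vector products. Such bounds do not distinguish a fixed metric from a changing one.

We prove that, for in-PSALM-II with short steps, the variation $V$ of the metric determines the best possible exponent of $\kappa$.

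- **Lower bound (Theorem 3.1).** On a suitable system of dimension $n>2K+2$, reaching relative error $\varepsilon\le1/2$ in $K$ short steps requires
$$\log\frac1\varepsilon\le\frac{31K}{\kappa^2}+\frac{16}{\kappa}\sqrt{K\min\{K,1+V\}}\qquad(\kappa\ge6). \tag{1.2}$$
- **Matching schedules (Theorem 5.1).** For fixed $\eta>0$, large $\kappa$ and $0\le\vartheta\le1$, a two-valued short-step schedule achieves $K\le\kappa^{2-\vartheta+\eta}\log(1/\varepsilon)$ with $V\le\kappa^\vartheta\log(1/\varepsilon)$. The method, including its adaptive correction step, is unchanged.

To our knowledge, both the trade-off (1.2) and this acceleration by short steps are new. The construction amplifies the disagreement between the two processors by parametric resonance and converts it into a long gradient step. Parametric resonance is classical, and Baelde [3] studied it as an instability of primal-dual learning. We take the idea of power-law steps in van der Corput order from [14]. Alternating long steps with damping phases is familiar from projective integration [7].

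Section 2 recalls the method, and Section 3 proves the lower bounds. Section 4 builds the schedule, whose rate is established in Section 5. Section 6 discusses the limits of the results.

## 2 The method and its metric

Let $M$ consist of the first $l$ rows of $A$ and $N$ of the others. Put $P=M^TM$, $Q=N^TN$ and $H=P+Q=A^TA$. The method keeps two copies $x,y$ of the unknown and a multiplier $\lambda$. We subtract $A^{-1}b$ from both copies, so that $w=(x,y,\lambda)$ is the error.

**The method (in-PSALM-II [11]).** Fix $\gamma\in(0,2)$ and $\nu\in(0,1)$. Iteration $k$ uses positive parameters $(r,s,\beta)=(r_k,s_k,\beta_k)$.

`Step` 1. With $e=x-y$, $g=Px-\lambda+\beta e$ and $g'=Qy+\lambda-\beta e$, set
$$\hat x=x-g/r,\qquad\hat y=y-g'/s,\qquad\hat\lambda=\lambda-\beta(\hat x-\hat y).$$
Let $\delta=w-\hat w$ and $\xi=((P+\beta I)\delta_x,(Q+\beta I)\delta_y,0)$. The parameters must satisfy
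$$\|\xi_x\|\le\nu r\|\delta_x\|,\qquad\|\xi_y\|\le\nu s\|\delta_y\|. \tag{2.1}$$

`Step` 2. Let $G=\operatorname{diag}((r+\beta)I,(s+\beta)I,\beta^{-1}I)$ and
$$d=\delta-G^{-1}\xi,\qquad\varphi=\delta_\lambda^T(\delta_x-\delta_y)+\delta^TGd.$$
The next iterate is $w^+=w-\alpha d$, where $\alpha=\gamma\varphi/\|d\|_G^2$. If $d=0$, we put $\alpha=\gamma$.

One has $\varphi\ge0$ by [11, Theorem 3.2]. The penalty $\beta$ is constant in [11] and in our construction. Our lower bounds also allow it to vary.

Unless stated otherwise, a run starts with $x^0=y^0$ and $\lambda^0=0$. It *reaches accuracy $\varepsilon$ in $K$ iterations* if $\max\{\|x^K\|,\|y^K\|\}\le\varepsilon\|x^0\|$. We use this criterion in place of the stopping test of [11].

**Definition 2.1.** *The variation of a run of $K$ iterations is*
$$V=\sum_{0<k<K}\|\log G_k-\log G_{k-1}\|.$$
*The run has short steps if, for all $k$,*
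$$1+\beta_k\le\nu_0\min\{r_k,s_k\},\qquad\nu_0=\min\Big\{\nu,\ \frac1{25},\ \Big(\frac{2-\gamma}{2+\gamma}\Big)^2\Big\}. \tag{2.2}$$

Short steps satisfy (2.1) at every point, even with $\nu_0$ in place of $\nu$.

**Lemma 2.1.** *Let $P,Q$ be any positive semidefinite matrices. For every $\bar w=(\bar x,\bar x,0)$,*
$$(w-\bar w)^TGd=\varphi+(\hat x-\bar x)^TP\hat x+(\hat y-\bar x)^TQ\hat y. \tag{2.3}$$
*Under (2.1), $\varphi\le2(1-\nu)^{-2}\|d\|_G^2$. If also $\nu\le1/25$, then*
$$\big|\varphi-\|d\|_G^2\big|\le\sqrt\nu\,\|d\|_G^2. \tag{2.4}$$

**Proof:** Substitution gives
$$\begin{aligned}Gd&=\big((I-P/r)g,\ (I-Q/s)g',\ \hat x-\hat y\big)\\&=\big(P\hat x-\lambda+\beta e,\ Q\hat y+\lambda-\beta e,\ \hat x-\hat y\big).\end{aligned} \tag{2.5}$$
In $(\hat w-\bar w)^TGd$, the terms without $P,Q$ add up to
$$(\hat x-\hat y)^T(\hat\lambda-\lambda+\beta e)=\delta_\lambda^T(\delta_x-\delta_y).$$
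Adding $\delta^TGd$ proves (2.3).

By (2.1), $\|\delta-d\|_G\le\nu\|\delta\|_G$, so $\|\delta\|_G\le\|d\|_G/(1-\nu)$. Since $\|\xi_x\|\ge\beta\|\delta_x\|$ and $\|\xi_y\|\ge\beta\|\delta_y\|$, we also have
$$\beta\|\delta_x-\delta_y\|^2\le2\nu(r\|\delta_x\|^2+s\|\delta_y\|^2).$$
Hence $|\delta_\lambda^T(\delta_x-\delta_y)|\le\sqrt{\nu/2}\,\|\delta\|_G^2$, and
$$\big|\varphi-\|d\|_G^2\big|\le\Big(\frac\nu{1-\nu}+\frac{\sqrt{\nu/2}}{(1-\nu)^2}\Big)\|d\|_G^2.$$
Both estimates follow. ∎

## 3 Lower bounds for the method

The variation limits the growth of the error polynomial in a complex neighbourhood of zero. We first show what such a limit implies. Let $\kappa\ge6$ and
$$d\mu(u)=\frac{du}{\pi\kappa u\sqrt{(u-\kappa^{-2})(1-u)}},\qquad\kappa^{-2}<u<1.$$
This probability measure is the harmonic measure at $0$ of the complement of $[\kappa^{-2},1]$. The Green function of that domain with pole at infinity equals $\log\frac{\kappa+1}{\kappa-1}$ at $0$. See [12] for the potential theory used here.

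**Lemma 3.1.** *Let $K\ge1$, $V\ge0$ and $0<\varepsilon\le1/2$. Suppose a polynomial $F$ of degree at most $2K$ satisfies*
$$F(0)=1,\qquad\int|F|^2d\mu\le\varepsilon^2,\qquad|F(u)|\le2e^{V+K|u|}\quad(u\in\mathbb C,\ |u|\le1).$$
*Then (1.2) holds.*

**Proof:** Subharmonicity and Jensen's inequality give
$$0=\log|F(0)|\le\int\log|F|\,d\mu+2K\log\frac{\kappa+1}{\kappa-1}\le\log\varepsilon+\frac{5K}\kappa. \tag{3.1}$$
This settles the case $1+V\ge K$.

Now let $1+V<K$ and $3\le R\le\kappa/2$. Consider $\log|F((1+t^2)/\kappa^2)|$ on the half-disc $\{|t|<R,\ \operatorname{Im}t>0\}$. This subharmonic function vanishes at $t=i$, so its integral against harmonic measure at $i$ is nonnegative.

The semicircle has harmonic measure $\frac4\pi\arctan\frac1R\le\frac4{\pi R}<\frac12$. On it, the function is at most $1+V+2KR^2/\kappa^2$.

On the diameter, harmonic measure is dominated by that of the half-plane, $dt/(\pi(1+t^2))$. The image of the latter under $u=(1+t^2)/\kappa^2$ has density $(\pi\kappa u\sqrt{u-\kappa^{-2}})^{-1}$, which is at most the density of $\mu$ on $(\kappa^{-2},1)$. The diameter has mass at least $1/2$. By Jensen's inequality, it contributes at most $\frac14\log(2\varepsilon^2)\le\frac14\log\varepsilon$. Therefore
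$$\log\frac1\varepsilon\le\frac{16}\pi\Big(\frac{1+V}R+\frac{2KR}{\kappa^2}\Big).$$
The choice $R=\max\{3,\frac\kappa2\sqrt{(1+V)/K}\}$ gives (1.2). ∎

**Theorem 3.1.** *For $\kappa\ge6$ and $n\ge5$ there are a diagonal positive definite matrix $A$ of order $n$, norm $1$ and condition number $\kappa$, a row splitting and a starting point with the following property. Every short-step run that reaches accuracy $\varepsilon\le1/2$ in $K<(n-2)/2$ iterations satisfies (1.2), however its parameters are chosen.*

*In particular, $K\ge\frac15\kappa\log(1/\varepsilon)$. If $V\le\kappa^\vartheta\log(1/\varepsilon)$ with $0\le\vartheta\le1$, then $K\ge c\,\kappa^{2-\vartheta}\log(1/\varepsilon)$ for an absolute constant $c>0$.*

**Proof:** Put $l=n-2$. Let $u_i\in(\kappa^{-2},1)$ and $\mu_i>0$ be the nodes and weights of the $l$-point Gauss rule for $\mu$. Take
$$A=\operatorname{diag}(\sqrt{u_1},\dots,\sqrt{u_l},1,\kappa^{-1}),\qquad x^0=y^0=(\sqrt{\mu_1},\dots,\sqrt{\mu_l},0,0),$$
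and split after row $l$.

Fix a run and freeze its numbers $r_k,s_k,\beta_k,\alpha_k$. Let $\Phi_k(u)$ be the $3\times3$ matrix of the map $w\mapsto w-\alpha_kd$ for the scalars $P=u$, $Q=0$. Its entries are polynomials of degree at most two, and $\Phi_k(0)$ fixes $(1,1,0)$. Coordinate $i\le l$ of the run evolves by $\Phi_k(u_i)$. We claim that
$$\|\Phi_k(u)\|_{G_k}\le1+|u|\qquad(u\in\mathbb C,\ |u|\le1). \tag{3.2}$$

Applying (2.4) to the actual run gives $\alpha_k\le\gamma(1+\sqrt{\nu_0})\le2(1-\sqrt{\nu_0})$. Applying (2.3) and (2.4) with $P=Q=0$ gives $w^TGd\ge(1-\sqrt{\nu_0})\|d\|_G^2$ for that scalar problem. Together these prove (3.2) at $u=0$.

For general $u$, (2.5) yields
$$d(u)-d(0)=u\Big(\frac{\hat x}{r+\beta},\ 0,\ -\frac{\beta x}r\Big).$$
If $\|w\|_G=1$, then $|x|\le r^{-1/2}$ and $|\lambda-\beta e|\le3\sqrt\beta$, so (2.2) gives $|\hat x|\le2r^{-1/2}$. Hence $\|d(u)-d(0)\|_G\le3|u|/r$. Since $\alpha_k\le2$ and $r\ge25$, (3.2) follows.

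Let $F(u)$ be the first entry of $\Phi_{K-1}(u)\cdots\Phi_0(u)(1,1,0)^T$ if $r_0\ge s_0$, and the second entry otherwise. Put $m=\max\{r_0,s_0\}+\beta_0$. The initial vector has $G_0$-norm at most $\sqrt{2m}$. The changes of norm cost a total factor of at most $e^{V/2}$. The selected entry has weight at least $e^{-V}m$ in $G_{K-1}$. Thus
$$|F(u)|\le\sqrt2\,e^{V+K|u|}\qquad(|u|\le1).$$
Also $F(0)=1$. The Gauss rule is exact in degree $4K\le2l-1$, so
$$\int F^2d\mu=\sum_i\mu_iF(u_i)^2\le\varepsilon^2.$$
Lemma 3.1 now applies. The last two assertions follow from (3.1) and (1.2). ∎

For bounded variation, the short-step assumption can be removed.

**Theorem 3.2.** *Let $A=\operatorname{diag}(1,\kappa^{-1})$, $l=1$ and $x^0=y^0=(\kappa^{-1},1)$. Every run satisfying (2.1) that reaches accuracy $1/4$ has*
$$K\ge\tfrac1{16}(1-\nu)^2e^{-2V}\kappa^2.$$

**Proof:** The first test forces $r_0\ge1$, so $m=\max\{r_0,s_0\}+\beta_0\ge1$. Take $\bar x=(0,1)$ in (2.3). Completing squares shows that its last two terms sum to at least $-\|A\bar x\|^2/4=-1/(4\kappa^2)$. Since $\gamma<2$ and $0\le\alpha_k\le4(1-\nu)^{-2}$,
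$$\|w^{k+1}-\bar w\|_{G_k}^2\le\|w^k-\bar w\|_{G_k}^2+2(1-\nu)^{-2}\kappa^{-2}.$$
Both final copies are at distance at least $1/2$ from $\bar x$. Therefore
$$\tfrac14e^{-V}m\le\|w^K-\bar w\|^2_{G_{K-1}}\le e^V\kappa^{-2}\big(2m+2K(1-\nu)^{-2}\big),$$
which implies the assertion. ∎

## 4 The proposed schedule

Fix $\rho>1$ and $\sigma\in(1,2)$. From now on, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\gamma,\nu,\rho,\sigma$. For sufficiently small $\omega>0$, take
$$\beta=\omega^{-1},\qquad r=\omega^{-3}/a,\qquad s=\omega^{-3}/a',\qquad a,a'\in\{1,\rho\}. \tag{4.1}$$
Then $(1+\beta)/\min\{r,s\}\le2\rho\omega^2$. So the steps are short, and (2.4) gives $\alpha=\gamma+O(\omega)$ at every point.

Introduce
$$z=\frac{x+y}2,\quad v=\frac{\omega^2(g-g')}2,\quad f=\frac{\omega^2Hz}2,\quad\zeta=(e,v),\quad X=(e,v,f).$$
The pair $(z,\zeta)$ determines $w$. The vectors $p=\omega^2g$ and $p'=\omega^2g'$ satisfy
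$$p-p'=2v,\qquad p+p'=2f+\omega^2(P-Q)e/2.$$
By (2.5), the exact increments in one iteration are
$$\begin{aligned}\Delta x&=-\frac{\alpha\omega a}{1+\omega^2a}(I-\omega^3aP)p,\qquad\Delta y=-\frac{\alpha\omega a'}{1+\omega^2a'}(I-\omega^3a'Q)p',\\ \Delta v&=\alpha\omega(e-\omega ap+\omega a'p')+\omega\Delta e+\tfrac12\omega^2(P\Delta x-Q\Delta y).\end{aligned} \tag{4.2}$$
Up to an error $O(\omega^2\|X\|)$, this is an Euler step of length $\gamma\omega$ for
$$\dot z=-\frac{a+a'}2f-\frac{a-a'}2v,\quad\dot e=-(a-a')f-(a+a')v,\quad\dot v=e,\quad\dot f=0. \tag{4.3}$$

To *hold $(a,a')$ for time $t$* means to use it for $\lfloor t/(\gamma\omega)\rfloor$ iterations. The right side of (4.3) depends only on $X$. So for $t\le C$, the discrete Gronwall inequality shows that the result differs from the exact flow by $O(\omega\|X\|)$, with $X$ taken at the start.

The first building block produces a gradient step of large prescribed length.

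**Lemma 4.1 (jump).** *Let $\Theta\ge2$ and $\omega\log\Theta\le1$. There is a sequence of $O(\omega^{-1}\log\Theta)$ choices (4.1), independent of $A$ and $w$, with $O(\log\Theta)$ switches, that takes $(z,\zeta)$ to $(\tilde z,\tilde\zeta)$ with*
$$\|\tilde z-z+\Theta f\|\le C\Theta\big(\omega\log\Theta\,\|f\|+\|\zeta\|\big),\qquad\|\tilde\zeta\|\le C\Theta\big(\|f\|+\|\zeta\|\big).$$

**Proof:** Put $q=(\rho-1)/(\rho+1)$. We first solve (4.3) exactly for two stages.

A *kick* holds $(\rho,1)$ for time $\pi/\sqrt{\rho+1}$. This is half an oscillation about $(e,v)=(0,-qf)$, during which $\int(v+qf)\,dt=2e/(\rho+1)$ for the initial value $e$. Its effect is therefore
$$(z,e,v)\mapsto(z-qe-c_1f,\ -e,\ -v-2qf).$$

A *pump* holds $(\rho,\rho)$ for time $\pi/(2\sqrt{2\rho})$ and then $(1,1)$ for time $\pi/(2\sqrt2)$. A quarter oscillation of frequency $\Omega$ maps $(e,v)$ to $(-\Omega v,e/\Omega)$. The effect of a pump is therefore
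$$(z,e,v)\mapsto(z-c_2f,\ -e/\sqrt\rho,\ -\sqrt\rho\,v). \tag{4.4}$$
Here $c_1,c_2$ depend only on $\rho$.

Perform a kick and $m$ pumps, hold $(1,1)$ for a time $t\in[0,\sqrt2\pi]$, and finish with a kick. Starting from $\zeta=0$, the exact flow changes $z$ by
$$-\big[2c_1+mc_2+t+2\sqrt2\,q^2(-\sqrt\rho)^m\sin(\sqrt2t)\big]f.$$
Choose the least $m\ge0$ with $2\sqrt2q^2\rho^{m/2}\ge\Theta+2c_1+mc_2+\sqrt2\pi$. Then $\rho^{m/2}\le C\Theta$. By continuity, some $t$ makes the bracket equal to $\Theta$.

It remains to compare the iteration with this orbit. Let $X_0$ be the actual initial value. A pump acts on $X$ with norm $\sqrt\rho$ in the exact flow. Since $m\omega\le C$, after $i\le m$ pumps the iteration satisfies
$$\|X\|\le C(\sqrt\rho+C\omega)^i\|X_0\|\le C\rho^{i/2}\|X_0\|.$$
The distance $E_i$ between $X$ and its value on the comparison orbit obeys
$$E_0\le C(\|\zeta\|+\omega\|X_0\|),\qquad E_{i+1}\le\sqrt\rho\,E_i+C\omega\rho^{i/2}\|X_0\|.$$
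Hence $E_i\le C\rho^{i/2}(\|\zeta\|+(i+1)\omega\|X_0\|)$. The error in the increment of $z$ during each stage has the same bound, and the last two stages cost only a constant factor. Summing over the stages proves the lemma. ∎

**Remark 4.1.** Choose $\lambda^0$ so that $\|v\|>\|(e,f)\|$, and repeat pumps forever. By (4.4), for small $\omega$ this inequality persists and each pump multiplies $\|v\|$ by at least $\sqrt\rho-C\omega>1$. So the convergence claim in [11] needs a hypothesis on the changes of $r_k,s_k$, besides (2.1) and boundedness.

The second building block, a *rest*, consists of $L$ iterations with $a=a'=1$. It damps the oscillation left by a jump. Put
$$W=\gamma\omega^3H/2,\qquad S=I-W.$$
Then $Wz=\gamma\omega f$. Since $0\preceq W\preceq I$, we have $\|WS^k\|\le1/(k+1)$.

**Lemma 4.2 (rest).** *Let $L\ge\omega^{-3}$ and let $\omega\log L$ be sufficiently small. Suppose a rest starts with $\|\zeta_0\|\le E$ and $\|WS^kz_0\|\le E/(k+1)$ for $0\le k\le L$. Then*
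$$\|(I+LW)(z_L-S^Lz_0)\|\le CE\omega\log L,\qquad L\|\zeta_L\|\le CE\log L.$$

**Proof:** With $\chi=\omega/(1+\omega^2)$, equations (4.2) give
$$\zeta^+=(I-\alpha Z)\zeta+O(\omega^3\|X\|),\qquad Z=\begin{pmatrix}0&2\chi\\-\omega&2\omega(\omega+\chi)\end{pmatrix}.$$
As $\omega\to0$, the matrix $Z/\omega$ tends to a matrix with eigenvalues $\pm i\sqrt2$. So the Euclidean norm $|\zeta|$ in a normalized eigenbasis of $Z$ is uniformly equivalent to $\|\zeta\|$. Both eigenvalues of $I-\alpha Z$ have squared modulus
$$1-2\alpha\omega(\omega+\chi)+2\alpha^2\omega\chi=1-2\gamma(2-\gamma)\omega^2+O(\omega^3).$$
Also, (4.2) gives $\Delta z=-\gamma\omega f+O(\omega^2\|f\|+\omega^3\|\zeta\|)$. With $\phi_k=\|Wz_k\|+\omega^2|\zeta_k|$, we obtain
$$\|z_{k+1}-Sz_k\|\le C\omega\phi_k,\qquad|\zeta_{k+1}|\le(1-c\omega^2)|\zeta_k|+C\omega^2\phi_k.$$

Let $\Sigma_k=\sum_{j<k}\phi_j/(k-j)$. We unroll both recurrences and use $\omega^2(1-c\omega^2)^j\le C/(j+1)$:
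$$\|W(z_k-S^kz_0)\|\le C\omega\Sigma_k,\qquad|\zeta_k|\le C(1-c\omega^2)^kE+C\Sigma_k. \tag{4.5}$$
Thus $\phi_k\le CE/(k+1)+C\omega\Sigma_k$. For $k\le L$,
$$\sum_{j<k}\frac1{(j+1)(k-j)}\le\frac{C\log L}{k+1}.$$
Since $\omega\log L$ is small, induction gives $\phi_k\le CE/(k+1)$. Consequently $\Sigma_L\le CE\log L/L$ and
$$\|z_L-S^Lz_0\|\le C\omega\sum_{k<L}\phi_k\le CE\omega\log L.$$
Finally, $\omega^2L\ge L^{1/3}$ implies $(1-c\omega^2)^L\le C/L$. The remaining bounds follow from (4.5). ∎

Let $J$ be a power of two. For $0<j<J$ with binary expansion $j=\sum_ij_i2^i$, put
$$\theta_j=\sum_ij_i2^{-i-1},\qquad h_j=\theta_j^{-\sigma}\in[1,J^2].$$
The $\theta_j$ are the van der Corput points. Let $B=B(\sigma)\ge1$ be the constant of Lemma 5.1 below.

**The proposed schedule.**

`Step` 0. Given $\kappa$ and a power of two $J\le\kappa$, set $\omega=(\log\kappa)^{-7}$ and $L=\lceil\kappa^2J^{-\sigma}\omega^{-4}\rceil$.

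`Step` 1. Perform a rest.

`Step` 2. For $j=1,\dots,J-1$, perform a jump with $\Theta_j=\gamma\omega Lh_j/B$, followed by a rest. Return to Step 1.

## 5 Convergence of the proposed schedule

The jumps are accurate only to an inverse power of $\log\kappa$. We must show that later jumps do not magnify these errors too much.

The point $\theta_j$ lies in a given half-open dyadic interval of length $2^{-i}$ exactly when $j$ lies in a certain residue class modulo $2^i$. Put $\theta_0=\theta_J=0$. It follows that
$$\max\{\theta_i,\theta_j\}\ge\frac1{2|i-j|}\qquad(0<|i-j|<J). \tag{5.1}$$
Indeed, otherwise both indices would be divisible by the least power of two exceeding $|i-j|$.

**Lemma 5.1.** *There is $B=B(\sigma)\ge1$ such that, for $0\le i<k\le J$,*
$$\Gamma_{ki}:=\sup_{u\ge0}\frac u{1+u}\prod_{i<j<k}e^{-Bu}|1-h_ju|\le\frac C{(k-i)^\sigma}+C\sum_{i<j<k}\frac{h_j}{(j-i)^\sigma(k-j)^\sigma}.$$

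**Proof:** Let $t=k-i-1$. If $t=0$, then $\Gamma_{ki}=1$, so assume $t\ge1$. We use the classical integral
$$\int_0^\infty\log|1-\tau^{-\sigma}|\,d\tau=\pi\cot(\pi/\sigma)<0.$$
For a small constant $c_3$, the function $\psi(\tau)=\log\max\{|1-\tau^{-\sigma}|,c_3\}$ still has a negative integral $-c_0$. It is bounded below and satisfies
$$-\psi(\tau)\le C\tau^{-\sigma},\qquad|\psi'(\tau)|\le C\min\{\tau^{-1},\tau^{-\sigma-1}\}\quad\text{a.e.}$$
Subtracting the integral over $\theta>1$, we find $B\ge1$ such that
$$\int_0^1\psi(\theta u^{-1/\sigma})\,d\theta\le-c_0u^{1/\sigma}+Bu\qquad(u>0). \tag{5.2}$$

We compare this integral with the sum over the points $\theta_j$, as in Koksma's inequality [6]. For $0<\theta\le1$,
$$\big|\#\{i<j<k:\theta_j<\theta\}-t\theta\big|\le C\log(2+t\theta). \tag{5.3}$$
To see this, split $[0,\theta)$ into $O(\log(2+t\theta))$ dyadic intervals and a remainder contained in a dyadic interval of length at most $1/t$. Each piece contributes an error of at most one.

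By (5.1), at most one of the $t$ points is below $1/(2t)$. Its factor $|1-h_ju|$ is at most $1+h^*u$, where $h^*=\max_{i<j<k}h_j$. For the other points, put $\ell=tu^{1/\sigma}$ and integrate by parts on $[1/(2t),1]$. The left side of (5.3) vanishes at $\theta=1$, and $\psi$ is bounded below, so
$$\begin{aligned}\sum_{\theta_j\ge1/(2t)}\log|1-h_ju|\le{}&t\int_0^1\psi(\theta u^{-1/\sigma})\,d\theta+C+C\Big|\psi\Big(\frac1{2\ell}\Big)\Big|\\&+C\int_{1/(2\ell)}^\infty|\psi'(\tau)|\log(2+\ell\tau)\,d\tau.\end{aligned}$$
The last three terms are $O(\log^2(2+\ell))$. With (5.2), this gives
$$\prod_{i<j<k}e^{-Bu}|1-h_ju|\le C(1+h^*u)e^{-c_0\ell/2}.$$
Since $u=(\ell/t)^\sigma$, we get $\Gamma_{ki}\le C(t^{-\sigma}+h^*t^{-2\sigma})$. As $t\ge(k-i)/2$, the assertion follows. ∎

**Lemma 5.2.** *Let $U\succeq0$ and $0\preceq\Pi\preceq e^{-BU}$ be commuting symmetric matrices. Suppose vectors $z_j$ and numbers $Y_j\ge0$ satisfy $\|(I+U)z_1\|\le E$, $Y_1\le E$ and, for $1\le j<J$,*
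$$\begin{aligned}\big\|(I+U)\big(z_{j+1}-\Pi(I-h_jU)z_j\big)\big\|&\le\tau h_jY_j,\\Y_{j+1}&\le\|Uz_{j+1}\|+\tau h_jY_j.\end{aligned} \tag{5.4}$$
*If $\tau\log^2(2J)$ is sufficiently small, then $Y_J\le CEJ^{-\sigma}\log(2J)$.*

**Proof:** Unrolling (5.4) and using $\Gamma_{k,k-1}=1$ gives
$$Y_k\le\Gamma_{k0}E+2\tau\sum_{0<j<k}\Gamma_{kj}h_jY_j. \tag{5.5}$$
Regard $\Gamma$ and $D_{ki}=(k-i)^{-\sigma}$ as strictly lower triangular matrices indexed by $0,\dots,J$. Let $h=\operatorname{diag}(0,h_1,\dots,h_{J-1},0)$. We claim that, with $\Lambda=C\log(2J)$,
$$\big(D(hD)^m\big)_{J0}\le(4\Lambda)^mJ^{-\sigma}\qquad(m\ge0). \tag{5.6}$$

We first show that
$$\sum_{\substack{i<j<k\\\theta_j>\max\{\theta_i,\theta_k\}}}D_{kj}h_jD_{ji}\le\Lambda D_{ki}. \tag{5.7}$$
By symmetry, consider the terms with $j-i\le k-j$, for which $D_{kj}\le4D_{ki}$. Group them by $t\le j-i<2t$, where $t$ is a power of two. Within a group, the points $\theta_j$ occupy distinct dyadic intervals of length $1/t$, and all exceed $1/(4t)$ by (5.1). Hence
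$$\sum_jh_j\le(4t)^\sigma+\sum_{m\ge1}(t/m)^\sigma\le Ct^\sigma.$$
Each group contributes $O(D_{ki})$, which proves (5.7).

Now consider increasing chains from $i$ to $k$ with $m$ interior indices, all having $\theta_j>\max\{\theta_i,\theta_k\}$. Weight each edge by its entry of $D$ and each interior index by $h_j$. Splitting a chain at its interior index with the smallest $\theta_j$ produces two chains of the same kind. By (5.7) and induction, the total weight is at most $\mathrm{Cat}_m\Lambda^mD_{ki}$, where $\mathrm{Cat}_m\le4^m$ is the Catalan number. For $(i,k)=(0,J)$ every chain qualifies, so (5.6) holds.

Lemma 5.1 says that $\Gamma\le CD(I+hD)$ entrywise. Iterating (5.5) and applying (5.6), we obtain
$$\begin{aligned}Y_J&\le E\sum_{m\ge0}(2\tau)^mC^{m+1}\big(D(hD)^m(I+hD)^{m+1}\big)_{J0}\\&\le EJ^{-\sigma}\sum_{m\ge0}(8\tau\Lambda)^m\big(C(1+4\Lambda)\big)^{m+1}.\end{aligned}$$
For small $\tau\Lambda^2$, the last sum is $O(\Lambda)$. ∎

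**Theorem 5.1.** *Fix $\gamma\in(0,2)$, $\nu\in(0,1)$, $\rho>1$ and $\eta\in(0,1)$. For all sufficiently large $\kappa$ and every $\vartheta\in[0,1]$, there is a periodic short-step schedule, with constant $\beta$ and $r_k,s_k\in\{\bar r,\rho\bar r\}$ for some $\bar r$, that has the following property. For every system (1.1), every row splitting, every start $x^0=y^0$, $\lambda^0=0$ and every $\varepsilon\le1/2$, in-PSALM-II reaches accuracy $\varepsilon$ with*
$$K\le\kappa^{2-\vartheta+\eta}\log(1/\varepsilon),\qquad V\le\kappa^\vartheta\log(1/\varepsilon).$$

**Proof:** Use the proposed schedule with $\sigma=2-\eta/2$. Let $J$ be the largest power of two not exceeding $\max\{1,\kappa^\vartheta/\log^2\kappa\}$. Then $L\ge\omega^{-4}$, while $\log L$ and $\log\Theta_j$ are $O(\log\kappa)$. So Lemmas 4.1 and 4.2 apply for large $\kappa$. Set
$$U=LW/B,\qquad\Pi=S^L,\qquad Y=\|Uz\|+\omega^{1/2}L\|\zeta\|.$$
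Then $0\preceq\Pi\preceq e^{-BU}$, $\|(I+U)\Pi\|\le1$ and $\Theta_jf=h_jUz$.

Consider one period, and let $E_0=\|z\|+\|\zeta\|$ at its start. Denote by $z_j,\zeta_j,Y_j$ the values after its $j$-th rest. Lemma 4.2 gives $\|(I+U)z_1\|\le CE_0$ and $Y_1\le CE_0$.

By Lemma 4.1, the $j$-th jump produces $(\tilde z,\tilde\zeta)$ with
$$\|\tilde z-(I-h_jU)z_j\|\le C\omega^{1/2}(\log\kappa)h_jY_j,\qquad\|\tilde z-z_j\|+\|\tilde\zeta\|\le Ch_jY_j. \tag{5.8}$$
For $k\le L$, it follows that
$$\|WS^k\tilde z\|\le\|Wz_j\|+\frac{\|\tilde z-z_j\|}{k+1}\le\frac{Ch_jY_j}{k+1}.$$
So Lemma 4.2 applies to the next rest with $E=Ch_jY_j$. It gives
$$\|(I+U)(z_{j+1}-\Pi\tilde z)\|+\omega^{1/2}L\|\zeta_{j+1}\|\le C\omega^{1/2}(\log\kappa)h_jY_j.$$
Together with (5.8), this proves (5.4) with $\tau=C(\log\kappa)^{-5/2}$. Lemma 5.2 therefore yields $Y_J\le CE_0J^{-\sigma}\log\kappa$.

Since $H\succeq\kappa^{-2}I$, the choice of $L$ makes both $\|U^{-1}\|$ and $(\omega^{1/2}L)^{-1}$ at most $C\omega J^\sigma$. Hence
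$$\|z_J\|+\|\zeta_J\|\le C\omega J^\sigma Y_J\le C\omega(\log\kappa)E_0\le E_0/2.$$
Thus every period halves $\|z\|+\|\zeta\|$. This quantity is initially at most $2\|x^0\|$, and it always bounds $\|x\|$ and $\|y\|$. So $O(\log(1/\varepsilon))$ periods suffice.

The number of iterations in a period is at most
$$CJL\le C\kappa^2J^{1-\sigma}\log^{28}\kappa\le C\kappa^{2-\vartheta+\eta/2}\log^{30}\kappa.$$
Each switch adds at most $\log\rho$ to the variation, so a period adds at most $C(J-1)\log\kappa\le C\kappa^\vartheta/\log\kappa$. Both assertions follow for large $\kappa$. ∎

## 6 Concluding remarks

For short steps and unrestricted dimension, Theorems 3.1 and 5.1 determine the best worst-case iteration count of in-PSALM-II. Under the budget $V\le\kappa^\vartheta\log(1/\varepsilon)$, with $0\le\vartheta\le1$, it is
$$\kappa^{2-\vartheta+o(1)}\log(1/\varepsilon).$$
A larger budget cannot lower the exponent below one. By Theorem 3.2, a variation bounded independently of $\kappa$ forces $\Omega(\kappa^2)$ iterations for all admissible parameters. In these regimes the insensitivity to conditioning reported in [11] does not extend to the error of the solution.

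The results have three limitations. The schedule has large constants and logarithmic factors and is analysed in exact arithmetic, so it shows sharpness and is not offered as a practical solver. We do not know whether the factor $\kappa^{o(1)}$ can be removed. Finally, for parameters that satisfy (2.1) but not (2.2), we have proved only the weaker dependence on $V$ in Theorem 3.2.
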